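# THE GAUSSIAN MULTI-BUBBLE THEOREM WITH EUCLIDEAN WEIGHTS: ESTIMATING NORMAL TASTE COVARIANCES FROM PRICE SHIFTS BY CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pure characteristics demand model with normal tastes, the consumers' choices partition Gaussian space into polyhedra. We prove that this partition solves an isoperimetric problem. Weight the interface between two cells by the Euclidean distance between the characteristics of the two products. Then no partition with the same Gaussian measures, in any dimension, has smaller weighted interface area. For affinely independent characteristics and positive shares, we determine all minimizers. Equal weights give the Gaussian multi-bubble theorem of Milman and Neeman. The proof regularizes the set-valued choice and solves the regularized isoperimetric problem exactly. It also gives a sharp Gaussian inequality for the nuclear norm of the Jacobian of a vector field.

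As an application, we estimate a nonsingular taste covariance by a convex program. We assume that prices in $T$ iid markets contain an observed, independent shift with a known, positive, regular density, and that this shift enters all consumers' utilities with the same coefficient. For bounded characteristics satisfying a rank condition, the error is $O_p(T^{-1/2})$. Demand shocks may have any distribution, and shares may be zero.

**Key words.** Stochastic equilibrium constraints, pure characteristics demand, Gaussian isoperimetry, regularization, sample average approximation.

**AMS subject classifications.** 90C15, 49Q20, 60E15, 91B42.

## 1. Introduction.

Estimating a structural demand model means solving an optimization problem whose constraints describe the consumers' own optimal decisions. In the pure characteristics model of Berry and Pakes [5], a consumer with utility vector $u\in\mathbb R^n$ chooses from

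$$S(u)=\operatorname{argmax}\{\langle s,u\rangle\mid s\in\Delta\},\qquad \Delta=\{s\in\mathbb R^n\mid s\ge0,\ \langle e,s\rangle\le1\}.$$

With normal tastes and a common price coefficient, the utilities in market $t$ are

$$u_t(\xi)=Y_t(\beta+L\xi)-p_t+x_t.\tag{1.1}$$

The rows of $Y_t\in\mathbb R^{n\times K}$ are the product characteristics, $p_t$ contains the prices, $x_t$ the unobserved demand shocks, and $\xi$ is standard normal. Given market shares $b_t$, Chen, Sun and Wets [8] consider programs of the type

$$\min_{\beta,L,x}\ \tfrac12\sum\nolimits_t\|x_t\|^2\quad\text{subject to}\quad \mathbb E[S(u_t(\xi))]\ni b_t,\quad t=1,\dots,T,\tag{1.2}$$

where the expectation is Aumann's. They regularize $S$, pass to a sample average approximation (SAA), and prove that global solutions converge.

Finding those solutions remains difficult, because the constraints are not convex. Already for one product with characteristics $y$ and share $b\in(0,1)$, the constraint reads

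$$\langle y,\beta\rangle-p+x=\Phi^{-1}(b)\,\|L^Ty\|,$$

with $\Phi$ the normal distribution function. The complementarity formulations in [15, 22] are also nonconvex. For the related mixed logit model, multiple local solutions are documented in [17]. Recent work accelerates the iterations [1], uses branch and bound for nested logit [23], or turns to models with closed-form inverses [21].

We approach the taste covariance $\Sigma=LL^T$ through the function

$$G(b,Y)=\max\{\mathbb E\langle s(\zeta),Y\zeta\rangle\mid s:\mathbb R^K\to\Delta\text{ measurable},\ \mathbb E[s(\zeta)]=b\},\tag{1.3}$$

where $\zeta$ is standard normal in $\mathbb R^K$. Up to sign, this is the generalized entropy of choice of [9, 11]. The market share constraint is the optimality condition of (1.3).

Our main result is that this maximum is also a minimum. Let $y_1,\dots,y_n$ be the rows of $Y$ and put $y_0=0$. Consider a partition $E=(E_0,\dots,E_n)$ of $\mathbb R^m$ into sets of locally finite perimeter. With $\gamma$ the standard normal density and $\partial^*$ the reduced boundary, set

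$$a_{ij}(E)=\int_{\partial^*E_i\cap\partial^*E_j}\gamma\,d\mathcal H^{m-1},\qquad \operatorname{Per}_Y(E)=\sum_{0\le i<j\le n}\|y_i-y_j\|\,a_{ij}(E).$$

We prove that

$$\operatorname{Per}_Y(E)\ \ge\ G(b,Y)\qquad\text{whenever }P(\xi\in E_j)=b_j,\quad j=1,\dots,n,\tag{1.4}$$

with equality when $E$ sorts the consumers by their choices.

For $n=1$, (1.4) is the Gaussian isoperimetric inequality [7, 25]. When the $y_j$ form a regular simplex, it is the Gaussian multi-bubble conjecture, proved by Milman and Neeman [20]. Their proof uses the structure of the singular set of a minimizer, including the fact that interfaces meet in threes at equal angles. This fails for general weights: if the $y_j$ form a square, four quadrants attain equality in (1.4). Weights of the form $\|y_i-y_j\|$ appear in the paired calibrations of Lawlor and Morgan [18], which concern Euclidean cones with prescribed boundary data. To our knowledge, (1.4) is new for general Euclidean weights. It follows here from the inequality

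$$\mathbb E\langle\varphi(\xi),\zeta\rangle\le\mathbb E\|\nabla\varphi(\xi)\|_*,\tag{1.5}$$

valid for every Lipschitz $\varphi:\mathbb R^m\to\mathbb R^K$ and every coupling of the standard normal vectors $\xi$ and $\zeta$.

The main contribution of this paper is the proof of (1.4) and (1.5) through a regularized problem that can be solved exactly. In Section 2, we show that its minimizers are logit choice functions of affine utilities. In Section 3, we let the regularization parameter vanish and obtain (1.5) and (1.4). We also find the equality cases of (1.4) for affinely independent characteristics and positive shares. In Section 4, we use (1.4) to estimate $\Sigma$ by a convex program with a global error bound, provided prices contain an independent shift with known distribution. This program replaces the least squares criterion in (1.2) by a different one; we do not solve (1.2) itself.

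Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ the associated inner product, and $\|\cdot\|_*$ the sum of the singular values. The vector $e$ has all entries 1, and $e_1,\dots,e_n$ are the unit vectors. Index $0$ denotes the outside option: $e_0=0$, $u_0=\delta_0=0$, and $s_0=1-\langle e,s\rangle$ for $s\in\Delta$. Sums over $j$, or over $i<j$, include this index.

## 2. Solution of the regularized isoperimetric problem.

We first record the properties of the unregularized choice. Let $f_0(u)=\max_{0\le j\le n}u_j$. For $\delta\in\mathbb R^n$, the *choice partition* $V=V(\delta,Y)$ assigns $\zeta\in\mathbb R^K$ to $V_j$ if $j$ is the smallest index maximizing $\delta_j+\langle y_j,\zeta\rangle$. Put

$$H_{ij}=\frac{a_{ij}(V)}{\|y_i-y_j\|},\qquad H=\sum_{i<j}H_{ij}(e_i-e_j)(e_i-e_j)^T,\tag{2.1}$$

with $H_{ij}=0$ if $y_i=y_j$. The symbols $H_{ij}$ always denote these nonnegative weights, not the entries of $H$.

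LEMMA 2.1. *(a) For $b\in\Delta$,*

$$G(b,Y)=\inf_\delta\ \{\mathbb Ef_0(\delta+Y\zeta)-\langle b,\delta\rangle\}.\tag{2.2}$$

*The minimizers are the $\delta$ with $b\in\mathbb E[S(\delta+Y\zeta)]$, and one exists if $b\in\operatorname{int}\Delta$.*

*(b) Let $s=e_j$ on $V_j(\delta,Y)$. Then $\mathbb E[s(\zeta)\zeta^T]=HY$. If $b\in\mathbb E[S(\delta+Y\zeta)]$, then*

$$G(b,Y)=\sum_{i<j}H_{ij}\|y_i-y_j\|^2=\operatorname{Per}_Y(V).$$

*Proof.* Formula (2.2) is Kantorovich duality; see [9, 11]. The function being minimized has subdifferential $\mathbb E[S(\delta+Y\zeta)]-b$. It is at least $f_0(\delta)-\langle b,\delta\rangle$, which is coercive for $b\in\operatorname{int}\Delta$.

On a facet shared with $V_i$, the inner normal of $V_j$ is $(y_j-y_i)/\|y_j-y_i\|$. The divergence theorem gives $\mathbb E[\zeta1_{V_j}(\zeta)]=\sum_{i\ne j}H_{ij}(y_j-y_i)$, which is row $j$ of $HY$.

A selection $\tilde s$ of $S(\delta+Y\zeta)$ with mean $b$ is optimal in (1.3). Ties of positive probability occur only between alternatives with the same characteristics, so $Y^T\tilde s=Y^Ts$ almost surely. Hence $G(b,Y)=\operatorname{tr}(Y^THY)$. □

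By (2.2), $G$ depends on $Y$ only through $YY^T$. By (1.3), it is the largest value of $\mathbb E\langle y_J,\zeta\rangle$ over all couplings of $\zeta$ with an index $J$ of law $(b_0,\dots,b_n)$. It is therefore unchanged by merging equal $y_j$, discarding alternatives with zero share, or translating all the $y_j$.

We regularize by the entropy $\operatorname{ent}(s)=-\sum_js_j\log s_j$, in place of the quadratic term used in [8]. For $\varepsilon>0$, let

$$f_\varepsilon(u)=\max_{s\in\Delta}\{\langle s,u\rangle+\varepsilon\operatorname{ent}(s)\}=\varepsilon\log\sum\nolimits_je^{u_j/\varepsilon}.\tag{2.3}$$

The maximizer is the logit function $s^\varepsilon=\nabla f_\varepsilon$. Define $G_\varepsilon(b,Y)$ by (2.2), with $f_\varepsilon$ replacing $f_0$.

Let $\mathcal C_m(b)$ consist of the maps $s:\mathbb R^m\to\Delta$ with $\mathbb E[s(\xi)]=b$ such that $r_j=\sqrt{s_j}$ lies in the Sobolev space $H^1(\gamma)$ for $j=0,\dots,n$. The regularized problem is to minimize over $\mathcal C_m(b)$ the energy

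$$\mathcal J_\varepsilon(s)=\mathbb E\Big[2\varepsilon\sum_j\|\nabla r_j\|^2+\frac1{2\varepsilon}\sum_{i<j}s_is_j\|y_i-y_j\|^2+\varepsilon\operatorname{ent}(s)\Big].\tag{2.4}$$

The first two terms form a phase-field energy of the kind studied in [3]. Closely related energies describe webs of domain walls [10]. With the entropy term, the Gaussian problem can be solved for every $\varepsilon$.

LEMMA 2.2. *For $b\in\operatorname{int}\Delta$, the energy $\mathcal J_1$ attains its minimum on $\mathcal C_m(b)$. Every minimizer has the form $s^1(u(\cdot))$ with $u\in C^\infty(\mathbb R^m;\mathbb R^n)$.*

*Proof.* In terms of $r=(r_0,\dots,r_n)$, which takes values in the unit sphere, the energy is $\mathbb E[2\|\nabla r\|^2+W(r)]$, where

$$W(r)=\tfrac12\sum_{i<j}r_i^2r_j^2\|y_i-y_j\|^2-\sum_jr_j^2\log r_j^2.$$

This function is $C^1$, with a locally Hölder gradient. A minimizing sequence has a subsequence that converges weakly in $H^1(\gamma)$ and, by Rellich's theorem on balls, almost everywhere. Bounded convergence and lower semicontinuity show that the limit is a minimizer.

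Let $r$ be any minimizer. Taking absolute values changes neither the energy nor the masses $\mathbb E[r_j^2]$. Thus $r$ also minimizes among sphere-valued maps without sign constraints.

**The Euler equation.** As is usual for sphere-valued maps [14], we vary $r$ to $\exp(\Omega)r$, where $\Omega$ is a smooth, compactly supported field of skew-symmetric matrices. A rotation through the angle $\phi$ in the $(i,j)$ plane transfers, to first order, the mass $2\mathbb E[\phi r_ir_j]$ from $i$ to $j$.

Join $i$ and $j$ when $r_ir_j$ is not almost everywhere zero. This graph is connected. Otherwise, for a component $I$, the Sobolev function $\sum_{i\in I}r_i^2$ would take only the values 0 and 1. It would then be constant, contrary to $0<\sum_{i\in I}b_i<1$.

The linearized mass constraints are therefore surjective, and there are Lagrange multipliers $\mu_j$. With $W_\mu=W+\sum_j\mu_jr_j^2$, we obtain in the weak sense

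$$\operatorname{div}\big(\gamma(r_i\nabla r_j-r_j\nabla r_i)\big)=\gamma F_{ij}(r),\qquad 4F_{ij}=r_i\partial_jW_\mu-r_j\partial_iW_\mu.$$

The $F_{ij}$ are Hölder continuous on the sphere, and $|F_{ij}(r)|\le c\,r_j(1+|\log r_j|)$.

**Regularity.** Put $\rho=\sum_ir_i\in[1,\sqrt{n+1}]$ and $v=r/\rho$. Summing over $i$ gives the scalar equations

$$\operatorname{div}(\gamma\rho^2\nabla v_j)=\gamma\sum\nolimits_iF_{ij}(r).\tag{2.5}$$

They are locally uniformly elliptic, with bounded right sides. By the De Giorgi–Nash theorem [12, Theorem 8.24], $v$ is locally Hölder continuous. So are $\rho=1/\|v\|$ and $r=v/\|v\|$. Interior Schauder theory now gives $v\in C^{1,\alpha}_{\rm loc}$ [12, Corollary 8.36], and then $v\in C^{2,\alpha}_{\rm loc}$, for some $\alpha>0$.

**Positivity.** We use a barrier argument, as in the strong maximum principle of [27]. Let $\mathcal D=\sum_k\partial_k^2+\langle\nabla\log(\gamma\rho^2),\nabla\rangle$. By (2.5), $\mathcal Dv_j\le\omega(v_j)$, where $\omega(t)=ct(1+|\log t|)$ is increasing on $[0,1]$.

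Suppose $v_j$ has a zero. Since $b_j>0$, there is an open ball, with center $x_0$ and radius $R$, on which $v_j>0$ and whose boundary contains a zero $x_1$. Necessarily $\nabla v_j(x_1)=0$. Let $v_*\in(0,1]$ be the minimum of $v_j$ on $\|x-x_0\|=R/2$. On the annulus $R/2\le\|x-x_0\|\le R$, put

$$d=R-\|x-x_0\|,\qquad \kappa=v_*e^{-aR/2},\qquad z=\kappa(e^{ad}-1).$$

For a constant $c'$ independent of $a>0$,

$$\mathcal Dz\ge\kappa e^{ad}(a^2-c'a),\qquad \omega(z)\le\omega(\kappa e^{ad})\le c\kappa e^{ad}\big(1+|\log v_*|+aR/2\big).$$

Hence $\mathcal Dz>\omega(z)$ for large $a$. Also $z\le v_j$ on the boundary of the annulus. At a negative interior minimum of $v_j-z$, we would have

$$0\le\mathcal D(v_j-z)<\omega(v_j)-\omega(z)\le0.$$

Thus $v_j\ge z$, which contradicts $\nabla v_j(x_1)=0$.

All $v_j$ are therefore positive. The coefficients and right sides of (2.5) are smooth functions of $(x,v)$ on this range, so $v$ is smooth by iteration. Take $u_j=\log(s_j/s_0)$. □

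The next theorem identifies the minimizers. Its proof tests the second variation with translations, as in [4, 19, 20]. It then uses a free coordinate together with constant changes of utility. These are the smooth counterpart of the piecewise constant normal variations of Milman and Neeman [20].

THEOREM 2.3. *Let $\varepsilon>0$, $b\in\operatorname{int}\Delta$ and $Y\in\mathbb R^{n\times K}$. For every $m$ and every $s\in\mathcal C_m(b)$,*

$$\mathcal J_\varepsilon(s)\ge G_\varepsilon(b,Y).\tag{2.6}$$

*Equality holds if and only if $s(\xi)=s^\varepsilon(\delta+Z\xi)$ almost everywhere, for some $\delta\in\mathbb R^n$ and $Z\in\mathbb R^{n\times m}$ with $ZZ^T=YY^T$.*

*Proof.* Dividing (2.6) by $\varepsilon$ and replacing $Y$ by $Y/\varepsilon$, we may take $\varepsilon=1$. Adding variables on which $s$ does not depend, we may assume $m>n$. Let $s=s^1(u)$ be any minimizer, and write

$$C=YY^T,\qquad U=\nabla u\,\nabla u^T,\qquad B=\nabla^2f_1(u)=\operatorname{Diag}(s)-ss^T\succ0.$$

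For $a\in\mathbb R^n$, $\langle Ba,a\rangle$ is the variance of $(0,a_1,\dots,a_n)$ under $(s_0,\dots,s_n)$. Consequently,

$$\mathcal J_1(s)=\mathbb E\big[\tfrac12\langle B,U+C\rangle+f_1(u)-\langle s,u\rangle\big].\tag{2.7}$$

In particular $\mathbb E\langle B,U+C\rangle<\infty$. This is the only integrability we shall need.

For a fixed symmetric matrix $A$ with diagonal vector $\operatorname{diag}A$, we have $\langle B,A\rangle=\langle s,\operatorname{diag}A\rangle-\langle s,As\rangle$. Since $\nabla_us=B$,

$$\nabla_u\langle B,A\rangle=B(\operatorname{diag}A-2As).\tag{2.8}$$

The third derivative of $f_1$ is symmetric. Hence, for a smooth $h:\mathbb R^m\to\mathbb R^n$, the vector $\sum_k(\partial_kB)\partial_kh$ is given by (2.8) with $A=\frac12(\nabla u\nabla h^T+\nabla h\nabla u^T)$. Here $\partial_k$ denotes differentiation in $\xi_k$.

**Step 1: first and second variations.** Vary $u$ by $h\in C_c^\infty(\mathbb R^m;\mathbb R^n)$. The constraint has derivative $\mathbb E[Bh]$. Since $B\succ0$, there are $h^1,\dots,h^n\in C_c^\infty$ with $\mathbb E[Bh^i]=e_i$. The usual first and second order necessary conditions therefore hold on the span of $h,h^1,\dots,h^n$, with a multiplier $\mu\in\mathbb R^n$ that does not depend on $h$.

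Let $\mathcal L=\sum_k(\partial_k^2-\xi_k\partial_k)$. By (2.7), (2.8) and integration by parts, the derivative of $\mathcal J_1+\langle\mu,\mathbb Es\rangle$ in direction $h$ is $-\mathbb E\langle Bh,\mathcal R(u)\rangle$, where

$$\mathcal R(u)=\mathcal Lu+u-\mu+\tfrac12\operatorname{diag}(U-C)-(U-C)s.$$

Thus $\mathcal R(u)=0$. Linearizing, and using the observation following (2.8), gives

$$B\,\mathcal R'(u)h=\gamma^{-1}\sum\nolimits_k\partial_k(\gamma B\partial_kh)+Bh-B(U-C)Bh.\tag{2.9}$$

The second variation, $-\mathbb E\langle Bh,\mathcal R'(u)h\rangle$, is therefore

$$Q(h)=Q_0(h)-\mathbb E\langle Bh,h\rangle,\qquad Q_0(h)=\mathbb E\Big[\sum_k\langle B\partial_kh,\partial_kh\rangle+\langle(U-C)Bh,Bh\rangle\Big],$$

and

$$Q(h)\ge0\qquad\text{for all }h\in C_c^\infty\text{ with }\mathbb E[Bh]=0.\tag{2.10}$$

**Step 2: translations.** Differentiate $\mathcal R(u)=0$ in a direction $\theta\in\mathbb R^m$. Since $\partial_\theta\mathcal L=\mathcal L\partial_\theta-\partial_\theta$, the field $h=\partial_\theta u$ satisfies $\mathcal R'(u)h=h$. By (2.9),

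$$\gamma^{-1}\sum\nolimits_k\partial_k(\gamma B\partial_kh)=B(U-C)Bh.$$

Testing against $\chi^2h$, for a scalar $\chi\in C_c^\infty$, yields

$$Q_0(\chi\,\partial_\theta u)=\mathbb E\big[\|\nabla\chi\|^2\langle B\partial_\theta u,\partial_\theta u\rangle\big].\tag{2.11}$$

Below, $\chi_R$ denotes a cutoff with values in $[0,1]$, equal to 1 on the ball of radius $R$, with $\|\nabla\chi_R\|\le2/R$.

**Step 3: a free coordinate.** The $n\times m$ matrix $\mathbb E[B\nabla u]$ is finite, because $B$ is bounded and $\mathbb E\langle B,U\rangle<\infty$. As $m>n$, its kernel contains a unit vector $\theta$.

For $h=\partial_\theta u$, the vectors $c_R=\mathbb E[\chi_RBh]$ tend to zero. Apply (2.10) to $\chi_Rh-\sum_{i=1}^n(c_R)_ih^i$. The bilinear pairings of $\chi_Rh$ with the $h^i$ do not depend on $R$ once $R$ is large, so the correction contributes $o(1)$. By (2.11), the limit is

$$-\mathbb E\langle B\partial_\theta u,\partial_\theta u\rangle\ge0.$$

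Thus $\partial_\theta u=0$. After a rotation, $u$ does not depend on $\xi_m$.

Take any $h\in C_c^\infty(\mathbb R^{m-1};\mathbb R^n)$ and an odd $\psi\in C_c^\infty(\mathbb R)$. By symmetry, $\psi(\xi_m)h$ satisfies the constraint in (2.10). Hence

$$\mathbb E[\psi^2]\big(Q_0(h)-\mathbb E\langle Bh,h\rangle\big)+\mathbb E[(\psi')^2]\,\mathbb E\langle Bh,h\rangle\ge0.$$

Letting $\psi$ tend to the identity function in $H^1(\gamma)$, we obtain

$$Q_0(h)\ge0\qquad\text{for every }h\in C_c^\infty(\mathbb R^{m-1};\mathbb R^n).\tag{2.12}$$

**Step 4: the utilities are affine.** We now work on $\mathbb R^{m-1}$, where (2.11) holds by the same computation. Summing it over the coordinate directions gives

$$\mathbb E\Big[\sum_{k,l}\|B^{1/2}\partial_l(\chi_R\partial_ku)\|^2+\chi_R^2\operatorname{tr}\big(B(U-C)BU\big)\Big]=\mathbb E\big[\|\nabla\chi_R\|^2\langle B,U\rangle\big].$$

Apply (2.12) to $\chi_R$ times each column of $Y$, and add:

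$$-\mathbb E\big[\chi_R^2\operatorname{tr}\big(B(U-C)BC\big)\big]\le\mathbb E\big[\|\nabla\chi_R\|^2\langle B,C\rangle\big].$$

Adding these two relations produces a sum of squares:

$$\mathbb E\Big[\sum_{k,l}\|B^{1/2}\partial_l(\chi_R\partial_ku)\|^2+\chi_R^2\|B^{1/2}(U-C)B^{1/2}\|^2\Big]\le\frac4{R^2}\,\mathbb E\langle B,U+C\rangle.$$

As $R\to\infty$, we find that all second derivatives of $u$ vanish and that $U=C$. Thus $u=\delta+Z\xi$ with $ZZ^T=C$.

**Step 5: the value.** For any $u$ of this form with $\mathbb E[s^1(u)]=b$, Gaussian integration by parts gives $\mathbb E\langle B,C\rangle=\mathbb E\langle s,Z\xi\rangle$. By (2.7),

$$\mathcal J_1(s)=\mathbb Ef_1(\delta+Z\xi)-\langle b,\delta\rangle=G_1(b,Y).$$

The last equality holds because $Z\xi$ and $Y\zeta$ have the same law, and the convex function of $\delta$ in the middle has zero gradient. This proves (2.6) and its equality statement. □

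**Remark.** For $Y=0$, (2.6) is Gross's logarithmic Sobolev inequality [13], summed over $s_0,\dots,s_n$.

## 3. Convergence analysis of the regularized problems.

In Section 3.1, we let $\varepsilon\downarrow0$ and prove (1.5). In Section 3.2, we apply the result to partitions and determine when equality holds.

### 3.1. The limit as $\varepsilon\downarrow0$.

Let $\xi\in\mathbb R^m$ and $\zeta\in\mathbb R^K$ be standard normal vectors on one probability space, with an arbitrary joint law. For $s\in\mathcal C_m(b)$ and every $\delta$, (2.3) gives

$$f_\varepsilon(\delta+Y\zeta)\ge\langle s(\xi),\delta+Y\zeta\rangle+\varepsilon\operatorname{ent}(s(\xi)).$$

Take expectations and combine with (2.6). The entropy terms cancel, leaving

$$\mathbb E\Big\langle\sum_js_j(\xi)y_j,\zeta\Big\rangle\le\mathbb E\Big[2\varepsilon\sum_j\|\nabla\sqrt{s_j}\|^2+\frac1{2\varepsilon}\sum_{i<j}s_is_j\|y_i-y_j\|^2\Big]\tag{3.1}$$

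for $b\in\operatorname{int}\Delta$. Both sides are unchanged by a common translation of the $y_j$, so $y_0=0$ is not needed here.

THEOREM 3.1. *Let $\xi$ and $\zeta$ be as above. Then (1.5) holds for every Lipschitz $\varphi:\mathbb R^m\to\mathbb R^K$. If instead $\varphi$ is bounded and has locally bounded variation, then*

$$\mathbb E\langle\varphi(\xi),\zeta\rangle\le\int\gamma\,d\|D\varphi\|_*,\tag{3.2}$$

*where $\|D\varphi\|_*$ is the variation of the matrix measure $D\varphi$ in the nuclear norm. Equality holds in (1.5) when $\zeta=\xi$ and $\varphi$ is the gradient of a convex function.*

*Proof.* First suppose that $\varphi$ is smooth, with bounded first and second derivatives. Fix $\kappa>0$ and put $\Gamma=(\nabla\varphi\nabla\varphi^T+\kappa I)^{1/2}$.

Given $\xi$, let $X$ be normal with mean $\varphi(\xi)$ and covariance $\varepsilon\Gamma(\xi)$, and denote its density by $p(x|\xi)$. The formula for the Fisher information of a normal family gives

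$$\int\frac{\|\nabla_\xi p\|^2}{p}\,dx=\frac1\varepsilon\operatorname{tr}(\Gamma^{-1}\nabla\varphi\nabla\varphi^T)+\frac12\sum_k\operatorname{tr}\big[(\Gamma^{-1}\partial_k\Gamma)^2\big]\le\frac{\operatorname{tr}\Gamma}{\varepsilon}+c,$$

where $c$ does not depend on $\xi$ or $\varepsilon$.

Choose a Borel map $q:\mathbb R^K\to\mathbb R^K$ with finitely many values $y_0,\dots,y_n$, each taken on a set of positive measure, such that $\mathbb E\|q(X)-X\|^2\le\varepsilon^4$. The functions $s_j(\xi)=P(q(X)=y_j\mid\xi)$ are positive and $C^1$. The Cauchy–Schwarz inequality on each level set of $q$ gives

$$4\sum_j\|\nabla\sqrt{s_j}\|^2=\sum_j\frac{\|\nabla s_j\|^2}{s_j}\le\frac{\operatorname{tr}\Gamma}{\varepsilon}+c.$$

The sum $\sum_{i<j}s_is_j\|y_i-y_j\|^2$ is the total conditional variance of $q(X)$. Its expectation is at most

$$\mathbb E\|q(X)-\varphi(\xi)\|^2\le\big(\sqrt{\varepsilon\,\mathbb E\operatorname{tr}\Gamma}+\varepsilon^2\big)^2.$$

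Finally, $\sum_js_j(\xi)y_j=\mathbb E[q(X)\mid\xi]$ is within $\varepsilon^2$ of $\varphi(\xi)$ in $L^2$. Inserting these estimates in (3.1) and letting $\varepsilon\downarrow0$ gives $\mathbb E\langle\varphi(\xi),\zeta\rangle\le\mathbb E\operatorname{tr}\Gamma$. Letting $\kappa\downarrow0$ proves (1.5) in this case.

In the two general cases, apply this result to the Ornstein–Uhlenbeck smoothing

$$P_t\varphi(x)=\mathbb E\varphi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big).$$

It has bounded first and second derivatives, and tends to $\varphi$ in $L^2(\gamma)$ as $t\downarrow0$. We may assume that the right side of (3.2) is finite. Then

$$\nabla P_t\varphi(x)=e^{-t}\int k_t(x,z)\gamma(z)\,D\varphi(dz),$$

where the Mehler kernel $k_t$ is positive and satisfies $\int k_t(x,z)\gamma(x)\,dx=1$. Hence $\mathbb E\|\nabla P_t\varphi\|_*\le\int\gamma\,d\|D\varphi\|_*$, and we can let $t\downarrow0$.

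If $\varphi$ is the gradient of a convex function, then $\|\nabla\varphi\|_*=\operatorname{div}\varphi$. Equality for $\zeta=\xi$ follows by integration by parts. □

### 3.2. Optimal partitions.

We can now prove the main theorem.

THEOREM 3.2. *Let $E$ be a partition of $\mathbb R^m$ into $n+1$ sets of locally finite perimeter, with Gaussian measures $b_0,\dots,b_n$. Let $Y\in\mathbb R^{n\times K}$.*

*(i) One has $\operatorname{Per}_Y(E)\ge G(b,Y)$. Equality holds for every choice partition $V(\delta,Z)$ with $ZZ^T=YY^T$. If the $y_j$ are distinct and $m\ge K$, such a partition exists for every $b\in\operatorname{int}\Delta$.*

*(ii) Suppose that $y_0,\dots,y_n$ are affinely independent and $b\in\operatorname{int}\Delta$. Then equality holds only if $E$ coincides, up to null sets, with such a choice partition.*

*Proof.* (i) Put $\varphi=\sum_jy_j1_{E_j}$. By the structure theorem for partitions of locally finite perimeter [2, §4.4], $D\varphi$ is carried by the interfaces. On $\partial^*E_i\cap\partial^*E_j$, its density with respect to $\mathcal H^{m-1}$ is $(y_i-y_j)\nu^T$, for a unit normal $\nu$. This matrix has nuclear norm $\|y_i-y_j\|$. The right side of (3.2) is thus $\operatorname{Per}_Y(E)$.

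Let $J$ be the index of the cell containing $\xi$. Given $J$, draw $\zeta$ according to an optimal coupling in (1.3). The left side of (3.2) is then $G(b,Y)$. The remaining assertions follow from Lemma 2.1, because $ZZ^T=YY^T$ implies $\|z_i-z_j\|=\|y_i-y_j\|$ for the rows $z_j$ of $Z$.

(ii) Now $Y$ has rank $n$, so $F(\delta)=\mathbb Ef_0(\delta+Y\zeta)$ is smooth. Let $\nabla F(\delta)=b$, and take $V$ and $H$ as in (2.1). Since $Y\zeta$ has full support, all $H_{ij}$ are positive and $H\succ0$.

Differentiating $\nabla F(\delta+Ya)=\mathbb E[s(\zeta+a)]$ at $a=0$, with $s$ as in Lemma 2.1(b), gives $\nabla^2F(\delta)Y=HY$. Thus $\nabla^2F(\delta)=H$. By (2.2), $G(\cdot,Y)$ is smooth near $b$, with Hessian $-H^{-1}$ at $b$.

Suppose $\operatorname{Per}_Y(E)=G(b,Y)$, and call this positive number $g$. For $t\in(0,\frac12)$ and $z\in\mathbb R^m$, define

$$E_j^{t,z}=\{x\mid\sqrt{1-t^2}\,x+tz\in E_j\},$$

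and let $b(t,z)$ be the vector of measures of these cells. For a standard normal $z$, a change of variables gives

$$\mathbb E[b(t,z)]=b,\qquad\mathbb E[\operatorname{Per}_Y(E^{t,z})]=\sqrt{1-t^2}\,g.$$

Let $s_E=e_j$ on $E_j$, and put $W=\mathbb E[s_E(\xi)\xi^T]$. Differentiating the normal density shows that $(b(t,z)-b)/t\to Wz$ as $t\downarrow0$, with $\|b(t,z)-b\|\le ct(1+\|z\|)$.

As $G(\cdot,Y)$ is bounded, its first order Taylor remainder at $b$ is at most a constant times $\|b'-b\|^2$ for all $b'\in\Delta$. Part (i) and dominated convergence therefore give

$$\sqrt{1-t^2}\,g\ge\mathbb E[G(b(t,z),Y)]=g-\tfrac12t^2\operatorname{tr}(W^TH^{-1}W)+o(t^2).$$

Hence $g\le q:=\operatorname{tr}(W^TH^{-1}W)$.

Set $Z=H^{-1}W$, so that $q=\sum_{i<j}H_{ij}\|z_i-z_j\|^2$. Apply (i) to the partition $V$, with weights given by $Z$:

$$q=\mathbb E\langle s_E(\xi),Z\xi\rangle\le G(b,Z)\le\sum_{i<j}H_{ij}\|y_i-y_j\|\,\|z_i-z_j\|\le\sqrt{gq}\le q.$$

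Equality holds throughout. The last two equalities give $\|z_i-z_j\|=\|y_i-y_j\|$ for all pairs, so $ZZ^T=YY^T$.

If $\delta'$ minimizes (2.2) for $(b,Z)$, the equality $q=G(b,Z)$ says that

$$\mathbb E\big[f_0(\delta'+Z\xi)-\langle s_E(\xi),\delta'+Z\xi\rangle\big]=0.$$

The integrand is nonnegative and the $z_j$ are distinct. Thus $E=V(\delta',Z)$ up to null sets. □

## 4. The pure characteristics demand model.

Consider first one market, with characteristics $Y$ and shares $b$. For $\Sigma\succeq0$, write

$$g(\Sigma)=G(b,Y\Sigma^{1/2}),\qquad y_{ij}=y_i-y_j,\qquad\sigma_{ij}(\Sigma)=\langle y_{ij},\Sigma y_{ij}\rangle^{1/2}.$$

Thus $\sigma_{ij}$ is the standard deviation of the utility difference between $i$ and $j$. We scale the characteristics so that $\|y_j\|\le1$.

Let $\Sigma\succ0$ and $L=\Sigma^{1/2}$, and suppose that $b\in\mathbb E[S(\delta+YL\xi)]$. Take the weights $H_{ij}$ and the selection $s$ associated with $V(\delta,YL)$, and define

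$$M=Y^THY=\sum_{i<j}H_{ij}\,y_{ij}y_{ij}^T.$$

Lemma 2.1(b) and Bessel's inequality give

$$M=\mathbb E[Y^Ts(\xi)\xi^T]L^{-1},\qquad\|M\|\le\lambda_{\min}(\Sigma)^{-1/2}.\tag{4.1}$$

The vector $\bar y(\delta)=Y^Tb$ of mean purchased characteristics is single-valued, even when there are ties. Since $\bar y(\delta+Ya)=\mathbb E[Y^Ts(\xi+L^{-1}a)]$, (4.1) identifies $M$ as a substitution matrix:

$$M=\nabla_a\bar y(\delta+Ya)\big|_{a=0}.\tag{4.2}$$

PROPOSITION 4.1. *In this setting, every $\Sigma'\succeq0$ satisfies*

$$2g(\Sigma')-\langle M,\Sigma'\rangle+\sum_{i<j}H_{ij}\big(\sigma_{ij}(\Sigma')-\sigma_{ij}(\Sigma)\big)^2\le2g(\Sigma)-\langle M,\Sigma\rangle.\tag{4.3}$$

*Proof.* The partition $V(\delta,YL)$ has measures $b$, after merging alternatives with equal characteristics. Its interface areas are $H_{ij}\sigma_{ij}(\Sigma)$. Theorem 3.2(i), with the weights $\sigma_{ij}(\Sigma')$, gives

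$$g(\Sigma')\le\sum_{i<j}H_{ij}\,\sigma_{ij}(\Sigma)\,\sigma_{ij}(\Sigma').$$

Moreover, $\langle M,\Sigma'\rangle=\sum_{i<j}H_{ij}\sigma_{ij}(\Sigma')^2$, and $g(\Sigma)=\langle M,\Sigma\rangle$ by Lemma 2.1(b). Expanding the squares proves (4.3). □

For any $b\in\Delta$ and $\Sigma\succ0$, a suitable $\delta$ exists after we discard the alternatives with zero share and, if necessary, choose a new outside option. We thus always have a matrix $M=M(\Sigma)$ satisfying the bound in (4.1) and

$$2g(\Sigma')\le2g(\Sigma)+\langle M(\Sigma),\Sigma'-\Sigma\rangle.\tag{4.4}$$

In particular $g$ is concave on the positive definite cone, and by continuity on its closure. Inequality (4.3) adds an explicit growth estimate that holds on the whole cone.

**Example 4.1.** Let $Y=I$, which is the multinomial probit model with unrestricted covariance $\Sigma\succ0$. By (4.2), $M$ is the Jacobian of the shares with respect to $\delta$. All $H_{ij}$ are positive, and the numbers $\sigma_{ij}$ determine the covariance. By (4.3), $\Sigma$ is the unique maximizer of the concave function $2g(\cdot)-\langle M,\cdot\rangle$. The vector $\delta$ is then the unique minimizer in (2.2). Thus the shares and their first derivatives at a single price vector identify $(\delta,\Sigma)$ globally. Compare [16] on the practical fragility of probit identification without alternative-specific variation.

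We next show that the derivatives need not be observed. Suppose that $p_t=v_t+w_t$ in (1.1), where $w_t$ is an exogenous shift, such as a randomized discount or a cost shifter with known additive pass-through. Then the mean utilities are $\delta_t=d_t-w_t$, where $d_t=Y_t\beta-v_t+x_t$ is unobserved.

Let $\mathcal X$ be a closed convex set, with more than one point, of symmetric matrices satisfying $\lambda_-I\preceq\Sigma\preceq\lambda_+I$, where $\lambda_->0$. For instance, it may consist of diagonal matrices. Let $\mathcal A$ be the linear span of $\mathcal X-\mathcal X$.

**Assumption 1.** *The triples $(Y_t,d_t,w_t)$ are iid, and the rows of $Y_t$ have norm at most 1. The shift $w_t$ is independent of $(Y_t,d_t)$. It has a known, positive $C^1$ density $\pi$ on $\mathbb R^n$, and $\ell_t=\nabla\log\pi(w_t)$ is square integrable. One observes $(Y_t,w_t,b_t)$, where*

$$b_t\in\mathbb E_\xi[S(d_t-w_t+Y_t\Sigma_0^{1/2}\xi)]$$

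*for a fixed $\Sigma_0\in\mathcal X$.*

**Assumption 2.** *For every nonzero $A\in\mathcal A$, $P(Y_tAY_t^T\ne0)>0$.*

The joint law of $(Y_t,v_t,x_t)$ is otherwise unrestricted. When $\Sigma_0$ lies in the relative interior of $\mathcal X$, Assumption 2 is necessary for identification by any method. Indeed, if it fails for $A$, then $\Sigma_0$ and $\Sigma_0+tA$ generate the same data for small $t$.

Let $g_t$ be the function $g$ of market $t$, and let $\operatorname{sym}$ denote the symmetric part of a matrix. Our estimator solves the convex program

$$\max_{\Sigma\in\mathcal X}\ \Psi_T(\Sigma):=\frac2T\sum_{t=1}^Tg_t(\Sigma)-\langle\hat M_T,\Sigma\rangle,\qquad\hat M_T=\frac1T\sum_{t=1}^T\operatorname{sym}(Y_t^Tb_t\ell_t^TY_t).\tag{4.5}$$

The matrix $\hat M_T$ is an average derivative estimator in the sense of Stoker [24].

Let $H^t_{ij}$ and $M_t$ be evaluated at the true parameters. Put $\bar M_T=T^{-1}\sum_tM_t$ and

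$$\kappa_T=\min_{A\in\mathcal A,\ \|A\|=1}\ \frac1T\sum_{t=1}^T\ \sum_{i<j,\ y^t_{ij}\ne0}H^t_{ij}\frac{\langle y^t_{ij},Ay^t_{ij}\rangle^2}{\|y^t_{ij}\|^2}.$$

THEOREM 4.2. *Suppose Assumption 1 holds, and let $\hat\Sigma\in\mathcal X$ be $\eta$-optimal in (4.5). If $\kappa_T>0$, then*

$$\|\hat\Sigma-\Sigma_0\|\le\frac{4\lambda_+}{\kappa_T}\|\hat M_T-\bar M_T\|+2\sqrt{\frac{\lambda_+\eta}{\kappa_T}}.\tag{4.6}$$

*Moreover,*

$$\mathbb E\|\hat M_T-\bar M_T\|^2\le\frac2T\big(\mathbb E\|Y_1^T\ell_1\|^2+\lambda_-^{-1}\big).\tag{4.7}$$

*If Assumption 2 also holds, then $\kappa_T$ converges almost surely to a positive constant. In that case $\|\hat\Sigma-\Sigma_0\|=O_p(T^{-1/2})$ whenever $\eta=O_p(T^{-1})$.*

*Proof.* Put $A=\hat\Sigma-\Sigma_0$. For $y_{ij}\ne0$,

$$\big(\sigma_{ij}(\hat\Sigma)-\sigma_{ij}(\Sigma_0)\big)^2=\frac{\langle y_{ij},Ay_{ij}\rangle^2}{(\sigma_{ij}(\hat\Sigma)+\sigma_{ij}(\Sigma_0))^2}\ge\frac{\langle y_{ij},Ay_{ij}\rangle^2}{4\lambda_+\|y_{ij}\|^2}.$$

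Average (4.3) over the markets and use $\Psi_T(\hat\Sigma)\ge\Psi_T(\Sigma_0)-\eta$. This gives

$$\frac{\kappa_T}{4\lambda_+}\|A\|^2\le\eta+\|\hat M_T-\bar M_T\|\,\|A\|,$$

which implies (4.6).

Next, condition on $(Y_t,d_t)=(Y,d)$. A change of variables gives

$$\int\bar y(d-w+Ya)\,\pi(w)\,dw=\int\bar y(d-w)\,\pi(w+Ya)\,dw.$$

We differentiate at $a=0$. On the left this is justified by (4.1) and (4.2). On the right it is justified because $\bar y$ is bounded and $\nabla\pi$ is integrable. Thus $\mathbb E[M_t]=\mathbb E[Y_t^Tb_t\ell_t^TY_t]$. Hence $\hat M_T-\bar M_T$ is an average of centered iid matrices. The bounds $\|Y_t^Tb_t\|\le1$ and (4.1) give (4.7).

The quadratic forms averaged in $\kappa_T$ are iid and bounded by $\operatorname{tr}(M_t)\|A\|^2$. By the law of large numbers, it remains to show that their mean is positive definite on $\mathcal A$.

Fix a nonzero $A\in\mathcal A$. By Assumption 2 and polarization, some pair $(i,j)$ has $\langle y^t_{ij},Ay^t_{ij}\rangle\ne0$ with positive probability. For such a $Y_t$, choose $\delta$ with $\delta_i=\delta_j>\delta_k$ for all other $k$. For all nearby $\delta$, the cells $i$ and $j$ share a facet near $\xi=0$, so $H_{ij}>0$. Since $\pi$ is positive, $d_t-w_t$ lies in this open set with positive conditional probability. □

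Finally, we solve (4.5) by sampling. Draw iid standard normal vectors $\xi^1,\dots,\xi^N$. For $\varepsilon\ge0$ and $L\in\mathbb R^{K\times K}$, the SAA-regularized problem of market $t$ is

$$\hat G_t(L)=\max\Big\{\frac1N\sum_{k=1}^N\big[\langle s^k,Y_tL\xi^k\rangle+\varepsilon\operatorname{ent}(s^k)\big]\ \Big|\ s^k\in\Delta,\ \frac1N\sum_{k=1}^Ns^k=b_t\Big\}.\tag{4.8}$$

For $\varepsilon=0$, this is a transportation linear program. Given $\Sigma\in\mathcal X$, take any solutions $s_t^k$ at $L=\Sigma^{1/2}$ and put

$$\hat D=\frac1{NT}\sum_{t,k}Y_t^Ts_t^k(\xi^k)^T,\qquad\tilde M(\Sigma)=\operatorname{sym}(\hat DL^{-1}).$$

Let $\rho_N$ be the supremum of $|\hat G_t(L)-G(b_t,Y_tL)|$ over all $t$ and all $L$ of operator norm at most $2\sqrt{\lambda_+}$.

PROPOSITION 4.3. *Fix the data, with $\|y^t_j\|\le1$.*

*(i) For an absolute constant $c$,*

$$\mathbb E\rho_N\le\varepsilon\log(n+1)+cK\sqrt{\lambda_+n\log(2n)/N}.$$

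*(ii) Put $R=\lambda_+\sqrt K$ and $c_0=2\lambda_-^{-1/2}+\|\hat M_T\|$. From any $\Sigma_1\in\mathcal X$, generate $\Sigma_1,\dots,\Sigma_\nu$ by*

$$\Sigma_{l+1}=\operatorname{Proj}_{\mathcal X}\Big(\Sigma_l+\frac{R}{c_0\sqrt\nu}\big(\tilde M(\Sigma_l)-\hat M_T\big)\Big).$$

*If $4\rho_N\le\sqrt{\lambda_-}$, their average is $\eta$-optimal in (4.5), with*

$$\eta=c_0R\,\nu^{-1/2}+2R\,\lambda_-^{-3/4}\rho_N^{1/2}.$$

*Proof.* (i) The entropy changes (4.8) by at most $\varepsilon\log(n+1)$. By (2.2) and its sample version, the remaining error is bounded by the largest deviation between sample mean and expectation over the functions

$$\xi\mapsto\max_j(\delta_j+\langle z_j,\xi\rangle)-\max_j\delta_j,\qquad\|z_j\|\le2\sqrt{\lambda_+}.$$

They have envelope $2\sqrt{\lambda_+}\|\xi\|$. Their subgraphs are unions of $n+1$ half-spaces in $\mathbb R^{K+1}$, so their VC dimension is $O(nK\log(2n))$ [6]. For a class of VC dimension $v$, the expected largest deviation is at most a constant times $\sqrt{v/N}$ times the $L^2$ norm of the envelope [26, Theorems 2.6.7 and 2.14.1]. This proves (i).

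(ii) Let $\bar M(\Sigma)$ be the average over markets of the matrices in (4.4). Its norm is at most $\lambda_-^{-1/2}$. The matrix $\hat D$ is a subgradient at $L$ of the convex function $T^{-1}\sum_t\hat G_t$. For $\|A\|=1$ and $0<\tau\le\sqrt{\lambda_+}$, apply (4.4) with $\Sigma'=(L+\tau A)(L+\tau A)^T$ to get

$$\tau\langle\hat D,A\rangle\le\tau\langle\bar M(\Sigma)L,A\rangle+\frac{\tau^2}{2\sqrt{\lambda_-}}+2\rho_N.$$

Taking $\tau=2\rho_N^{1/2}\lambda_-^{1/4}$, or $\tau\downarrow0$ if $\rho_N=0$, yields

$$\|\tilde M(\Sigma)-\bar M(\Sigma)\|\le\vartheta:=2\lambda_-^{-3/4}\rho_N^{1/2}\le\lambda_-^{-1/2}.$$

The directions $\tilde M(\Sigma_l)-\hat M_T$ therefore have norm at most $c_0$. Since $\mathcal X$ has diameter at most $R$, (4.4) gives, for $\Sigma'\in\mathcal X$,

$$\Psi_T(\Sigma')-\Psi_T(\Sigma_l)\le\langle\tilde M(\Sigma_l)-\hat M_T,\Sigma'-\Sigma_l\rangle+\vartheta R.$$

The projection is nonexpansive. Expanding $\|\Sigma_{l+1}-\Sigma'\|^2$ and telescoping bounds the sum of these inner products by $c_0R\sqrt\nu$. Concavity of $\Psi_T$ completes the proof. □

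The limits $\varepsilon\downarrow0$, $N\to\infty$ and $\nu\to\infty$ can thus be taken jointly, at arbitrary relative rates. At any fixed confidence level, accuracy $\eta$ is reached with $N$ and $\nu$ polynomial in $n$, $K$, $\lambda_+$, $1/\lambda_-$, $\|\hat M_T\|$ and $1/\eta$.

## 5. Concluding remarks.

With normal tastes, the partition selected by the market share constraint has the least Gaussian interface area for the weights given by the distances between products. The proof rests on the exact solution of the regularized problem (2.4). It needs only scalar elliptic regularity, and no description of the singularities of minimal partitions. We have not treated weights that are not Euclidean distances, nor the equality cases for affinely dependent characteristics.

For estimation, the theorem gives the growth estimate (4.3) and hence the error bound (4.6). Once $\Sigma\succ0$ is fixed and all shares are positive, what remains of (1.2) is a convex problem in $\beta$ and the shocks. The application requires normal tastes and a shift that enters utilities with a common coefficient. It does not cover the lognormal price coefficient used in [8], or prices whose remaining component responds to the shift.

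## REFERENCES

[1] V. Aguirregabiria, H. Liu and Y. Luo, Nested pseudo-GMM estimation of demand for differentiated products, arXiv:2602.05137, 2026.

[2] L. Ambrosio, N. Fusco and D. Pallara, Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, Oxford, 2000.

[3] S. Baldo, Minimal interface criterion for phase transitions in mixtures of Cahn–Hilliard fluids, Ann. Inst. H. Poincaré Anal. Non Linéaire, 7(1990), pp. 67-90.

[4] M. Barchiesi, A. Brancolini and V. Julin, Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality, Ann. Probab., 45(2017), pp. 668-697.

[5] S. Berry and A. Pakes, The pure characteristics demand model, Internat. Econom. Rev., 48(2007), pp. 1193-1225.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, J. ACM, 36(1989), pp. 929-965.

[7] C. Borell, The Brunn–Minkowski inequality in Gauss space, Invent. Math., 30(1975), pp. 207-216.

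[8] X. Chen, H. Sun and R.J-B. Wets, Regularized mathematical programs with stochastic equilibrium constraints: estimating structural demand models, SIAM J. Optim., 25(2015), pp. 53-75.

[9] K.X. Chiong, A. Galichon and M. Shum, Duality in dynamic discrete-choice models, Quant. Econ., 7(2016), pp. 83-115.

[10] M. Eto, Y. Isozumi, M. Nitta, K. Ohashi and N. Sakai, Webs of domain walls in supersymmetric gauge theories, Phys. Rev. D, 72(2005), 085004.

[11] A. Galichon and B. Salanié, Cupid's invisible hand: social surplus and identification in matching models, Rev. Econom. Stud., 89(2022), pp. 2600-2629.

[12] D. Gilbarg and N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, Berlin, 1983.

[13] L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math., 97(1975), pp. 1061-1083.

[14] F. Hélein, Harmonic Maps, Conservation Laws and Moving Frames, 2nd ed., Cambridge University Press, Cambridge, 2002.

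[15] J. Jiang and X. Chen, Pure characteristics demand models and distributionally robust mathematical programs with stochastic complementarity constraints, Math. Program., 198(2023), pp. 1449-1484.

[16] M.P. Keane, A note on identification in the multinomial probit model, J. Bus. Econom. Statist., 10(1992), pp. 193-200.

[17] C.R. Knittel and K. Metaxoglou, Estimation of random-coefficient demand models: two empiricists' perspective, Rev. Econom. Statist., 96(2014), pp. 34-59.

[18] G. Lawlor and F. Morgan, Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms, Pacific J. Math., 166(1994), pp. 55-83.

[19] M. McGonagle and J. Ross, The hyperplane is the only stable, smooth solution to the isoperimetric problem in Gaussian space, Geom. Dedicata, 178(2015), pp. 277-296.

[20] E. Milman and J. Neeman, The Gaussian double-bubble and multi-bubble conjectures, Ann. of Math., 195(2022), pp. 89-206.

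[21] J. Monardo, M. Fosgerau and A. de Palma, Demand models for market-level data with closed-form inverses, arXiv:2610.10069, 2026.

[22] J.-S. Pang, C.-L. Su and Y.-C. Lee, A constructive approach to estimating pure characteristics demand models with pricing, Oper. Res., 63(2015), pp. 639-659.

[23] H.G. Pham and T. Mai, Globally optimal estimation of nested logit models, arXiv:2610.25038, 2026.

[24] T.M. Stoker, Consistent estimation of scaled coefficients, Econometrica, 54(1986), pp. 1461-1481.

[25] V.N. Sudakov and B.S. Tsirelson, Extremal properties of half-spaces for spherically invariant measures, J. Soviet Math., 9(1978), pp. 9-18.

[26] A.W. van der Vaart and J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

[27] J.L. Vázquez, A strong maximum principle for some quasilinear elliptic equations, Appl. Math. Optim., 12(1984), pp. 191-202.
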